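\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{CSI-Free Positioning of Movable Antenna Arrays:\\ Minimax Regret and the Price of the Array Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $M$ movable antennas without channel state information must learn its placement from one noisy rate per slot, while the channel drifts and every move costs time and energy. Choi, Tae, Lee, and Hong cast this task as a bandit with a compositional kernel and proved a dynamic regret of $\tilde O(M^{5/4}V^{1/8}T^{7/8})$ over $T$ slots, for a policy tuned to the total drift $V$. In the same model, and without knowing $V\ge1$, we attain
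\[
\tilde O\Big(\min\big\{M V^{1/3}T^{2/3},\ V^{1/5}T^{4/5}+(MV)^{1/4}T^{3/4}\big\}\Big).
\]
We show that the first bound is optimal in $M$, $V$, and $T$ simultaneously when $T/V\ge M^{14}$. The second exploits the ordering of the antennas through a multiscale experimental design. It removes the polynomial dependence on $M$ wherever the earlier guarantee is nontrivial, and it is optimal when $M$ is of order $(T/V)^{1/5}$. Finally, with a fixed positive energy cost, sublinear regret is attainable precisely when $MV\ll T$, whereas the earlier guarantee requires $M^{10}V\ll T$. All optimality statements hold up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A movable antenna (MA) array improves its links by sliding its elements to positions where the fading is favorable~\cite{zhu}. Without channel state information (CSI), the worth of a configuration is revealed only by transmitting from it. The access point must therefore spend actuator time and energy on exploration, and what it learns expires as the channel changes.

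Choi, Tae, Lee, and Hong modeled this task as a nonstationary kernelized bandit, first for one antenna~\cite{single} and then for $M$ antennas~\cite{array}. For rewards composed of one- and two-antenna terms, \cite[Theorem~1]{array} bounds the dynamic regret of their CoMoveUCB policy by
\begin{equation}
\tilde O\big(M^{5/4}V_T^{1/8}T^{7/8}\big),
\label{eq:old}
\end{equation}
where the total drift $V_T$ is used to tune the policy. This bound is below the trivial order $T$ only if $T/V_T>M^{10}$, and no lower bound accompanies it.

More is known when movement is free and instantaneous. With finitely many actions the optimal order is $V_T^{1/3}T^{2/3}$~\cite{besbes}, and randomized re-exploration removes the need to know the amount of change~\cite{auer,chen,wei}. For a kernel with information gain $\gamma_T$ on a finite set $\mathcal X$, the ADA-OPKB policy of Hong, Li, and Tewari~\cite{opkb} has leading term $\tilde O((\gamma_TV_T\log|\mathcal X|)^{1/3}T^{2/3})$. Inserting $\gamma_T=\tilde O(M^2)$ from~\cite{array} and a grid with $\log|\mathcal X|=\tilde O(M)$ gives $\tilde O(MV_T^{1/3}T^{2/3})$. That policy, however, draws a new action in every slot, which a mechanical array cannot follow. Iwazaki and Takeno~\cite{rperp} show that the exponents of $V_T$ and $T$ are optimal for the squared exponential kernel, with the dimension held fixed. In stationary problems, rare switching is a standard remedy for switching costs~\cite{cds} and for constrained transitions~\cite{hosseini}.

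These results leave the role of the array size open. First, a relocation can cost energy of order $M$, so a policy that keeps re-exploring must ration its moves. Second, the product $\gamma_T\log|\mathcal X|=\tilde O(M^3)$ ignores the fact that the antennas cannot pass one another. Third, there are only $O(M^2)$ antenna pairs, so a lower bound that hides the reward in one pair cannot account for a complexity of $M^3$. Writing $V=\max\{1,V_T\}$, we contribute the following.
\begin{itemize}
\item We propose ChainMove, which obeys the actuator limit, pays for its travel, is not told $V_T$, and has regret $\tilde O(MV^{1/3}T^{2/3})$. It adapts at the same time to the number of channel changes.
\item We show that the same policy has regret $\tilde O(V^{1/5}T^{4/5}+(MV)^{1/4}T^{3/4})$. For $M\gg(T/V)^{2/15}$ this is smaller even than the free-movement guarantee above. The key is a design of $\tilde O(\min\{M^3,\Delta^{-2}\})$ points that estimates the reward to accuracy $\Delta$ on any set of grid configurations, using only points of that set.
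\item We prove three lower bounds against the constrained oracle of~\cite{array}. They show that the factor $M$ is necessary over long horizons, that $V^{1/5}T^{4/5}$ is necessary for large arrays, and that the regret becomes linear once $MV$ reaches the order of $T$.
\end{itemize}

Several tools are borrowed. Our schedule is a stratified form of the replays in~\cite{chen,wei,opkb}, and permuting a design at random to withstand drift is due to~\cite{rperp}. Regularized designs for kernel bandits appear in~\cite{camilleri}, exchange arguments for determinant maximization in~\cite{madan}, and chaining for bandits in~\cite{contal,chaining}. Lemma~\ref{lem:width} uses a hyperbolic cross approximation~\cite{cross}. The first lower bound uses moment matching~\cite{lepski,cailow}, which Meisami~\cite{meisami} extended to adaptive queries on a cube by changing the prior one coordinate at a time. The relevance of value estimation to a union of action sets was observed in~\cite{maiti}. To our knowledge, the multiscale design for ordered configurations and the embedding of the hard instances in the array geometry are new.

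Section~\ref{sec:system} recalls the model, and Section~\ref{sec:algorithm} describes ChainMove. The upper and lower bounds are proved in Sections~\ref{sec:analysis} and~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation:} An unsubscripted $\|\cdot\|$ is a Euclidean or Hilbert norm, $a^+=\max\{a,0\}$, and $\mathrm i$ is the imaginary unit. The symbol $\tilde O$ suppresses fixed powers of $\log(MT/\delta)$, where $\delta$ is the failure probability. A random vector $\bm\xi$ is $s$-sub-Gaussian if $\Ex e^{\langle\mathbf c,\bm\xi\rangle}\le e^{s^2\|\mathbf c\|^2/2}$ for all $\mathbf c$.

\section{System Model and Problem Formulation}
\label{sec:system}

We adopt the model of~\cite{array} and rewrite it in coordinates that expose the ordering of the antennas.

\subsection{System Model}

The antennas occupy positions $x_1,\dots,x_M\in[0,D]$ with $x_{m+1}-x_m\ge d$. Each can range over a length $\ell=D-(M-1)d>0$. The substitution $y_m=(x_m-(m-1)d)/\ell$ maps the feasible set onto
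\[
\mathcal Y=\{\y:0\le y_1\le\dots\le y_M\le1\}.
\]
Starting from a given $\y_0$, the policy chooses in slot $t$ a configuration $\y_t\in\mathcal Y$ with
\begin{equation}
\ell\,\|\y_t-\y_{t-1}\|_\infty\le\rho_{\max}.
\label{eq:reach}
\end{equation}
It pays the energy $c_{\mathrm e}\ell\|\y_t-\y_{t-1}\|_1$, earns the sum rate $g_t(\y_t)$, and observes $r_t=g_t(\y_t)+\epsilon_t$. We choose units in which the reward bound $g_{\max}$ of~\cite{array} equals one. Put
\[
\tau=\lceil\ell/\rho_{\max}\rceil,\qquad E=\tau+c_{\mathrm e}\ell M.
\]
Since $\mathcal Y$ is convex, any configuration can be reached in $\tau$ equal steps. Such a \emph{relocation} costs at most $E$ in energy and forgone reward together.

In these coordinates the compositional kernel of~\cite{array} is
\begin{equation}
k(\y,\y')=\nu\Big[\sum_m k_{\mathrm u}(y_m-y'_m)+\sum_{i<j}k_{\mathrm p}(y_i-y'_i,\,y_j-y'_j)\Big],\qquad \nu=\frac{2\sigma_f^2}{M(M+1)},
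\label{eq:kernel}
\end{equation}
where $k_{\mathrm p}(a,a')=k_{\mathrm u}(a)k_{\mathrm u}(a')e^{-(a-a')^2/(2\varsigma_{\mathrm p}^2)}$ and, following~\cite[Eq.~(11)]{single},
\[
k_{\mathrm u}(a)=w_{\mathrm c}+w_0e^{-a^2/(2\varsigma_0^2)}+\sum_{q=1}^Qw_q\cos(2\pi a/\lambda_q)\,e^{-a^2/(2\varsigma_q^2)}.
\]
The weights are positive and sum to one, and lengths are measured in units of $\ell$. Thus $k_{\mathrm u}$ and $k_{\mathrm p}$ are the characteristic functions of probability measures $\mu_{\mathrm u}$ on $\mathbb R$ and $\mu_{\mathrm p}$ on $\mathbb R^2$. Each measure is a finite mixture of possibly degenerate Gaussians, at least one of which is nondegenerate.

\subsection{Problem Formulation}
\label{subsec:problem}

The net reward of a trajectory is $\sum_{t\le T}\big(g_t(\y_t)-c_{\mathrm e}\ell\|\y_t-\y_{t-1}\|_1\big)$, where $T\ge2$. Let $\mathrm{OPT}_T$ be its maximum over all trajectories from $\y_0$ that satisfy~\eqref{eq:reach}. The dynamic regret $\mathcal R_T$ is $\mathrm{OPT}_T$ minus the net reward of the policy. We measure nonstationarity by
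\[
V_T=\sum_{t=2}^T\|g_t-g_{t-1}\|_\infty,\qquad L=1+\big|\{2\le t\le T:g_t\ne g_{t-1}\}\big|.
\]

The count of powers of $M$ in~\eqref{eq:old} treats the range of an antenna, the kernel parameters, and the norm of the reward as constants, and we do the same. Precisely, our constants may depend on $\ell$, $\rho_{\max}$, $\sigma_f$, the parameters of $k_{\mathrm u}$ and $k_{\mathrm p}$, the bounds $B$ and $\sigma_\epsilon$ of Section~\ref{subsec:prelim}, and an upper bound on $c_{\mathrm e}$. In particular $1\le E=O(M)$.

\section{Chained Movement-Aware Elimination}
\label{sec:algorithm}

ChainMove keeps nested sets of promising configurations. It estimates the reward on each set from a short list of points, and it repeats earlier estimates at random times to detect change.

\subsection{Reward Estimation with a Multiscale Design}
\label{subsec:design}

We view $\y$ as the nondecreasing step function $Y(s)=y_{\lceil Ms\rceil}$ on $(0,1]$. Let $\mu=\frac12(\mu_{\mathrm p}+\mu_{\mathrm u}\otimes\delta_0)$, with $\delta_0$ the point mass at zero. Let $\mathbb H$ be the complex space $L^2(\mu\otimes ds\otimes ds')$, regarded as a real Hilbert space. Define $\phi(\y)\in\mathbb H$ by
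\[
\phi(\y)(\bm\omega,s,s')=e^{\mathrm i\omega_1Y(s)}\,e^{\mathrm i\omega_2Y(s')}.
\]
The policy needs only the inner products
\begin{equation}
\langle\phi(\y),\phi(\y')\rangle=\frac1{2M}\sum_mk_{\mathrm u}(y_m-y'_m)+\frac1{2M^2}\sum_{i,j}k_{\mathrm p}(y_i-y'_i,\,y_j-y'_j).
\label{eq:inner}
\end{equation}

Set $J=\lceil\log_2T\rceil$, $\delta'=\delta/(2T^2)$, and $\mathcal G=\mathcal Y\cap\{0,2^{-J},\dots,1-2^{-J}\}^M$. Fix a nonempty $S\subseteq\mathcal G$ and an accuracy $\Delta\in[2^{-J},1]$. For $0\le j\le J$, partition $S$ according to the vector $\lfloor2^j\y\rfloor$, choose one representative from each class, and let $\y^{(j)}\in S$ represent $\y$. The \emph{link} of $\y$ at depth $j\ge1$ is the pair $(\y^{(j)},\y^{(j-1)})$, and its vector is
\[
\uu^{(j)}(\y)=\phi(\y^{(j)})-\phi(\y^{(j-1)}).
\]
At depth $0$ there is one link, with the single endpoint $\y^{(0)}$ and vector $\uu^{(0)}=\phi(\y^{(0)})$. Since $\y^{(J)}=\y$,
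\begin{equation}
\phi(\y)=\sum_{j=0}^J\uu^{(j)}(\y).
\label{eq:chain}
\end{equation}
The endpoints of a link at depth $j\ge1$ are within $2^{1-j}$ in $\|\cdot\|_\infty$. A link is determined by the nondecreasing vector $\lfloor2^j\y\rfloor$, so depth $j$ has at most $G_j=\binom{M+2^j-1}{M}$ links.

Each depth receives its own design. With $B_0=2\sigma_fB$ and the function $p$ of Lemma~\ref{lem:width}, put $p_0=1$ and
\begin{gather}
\zeta=\min\Big\{1,\frac{\Delta}{2B_0(J+1)}\Big\},\qquad p_j=p(2^{1-j},\zeta)\quad(j\ge1),\nonumber\\
q_j=p_j\Big\lceil16(J+1)^2\log\frac{2(J+1)G_j}{\delta'}\Big\rceil,\qquad \varrho_j=\frac{q_j\zeta^2}{p_j}.
\label{eq:sizes}
\end{gather}
Depths with $p_j=0$ are skipped. At every other depth, choose $q_j$ links, with repetitions allowed, whose vectors $\uu_1,\dots,\uu_{q_j}$ have a Gram matrix $\mathbf K_j$ maximizing $\det(\varrho_j\mathbf I+\mathbf K_j)$. For $\y\in S$, give these links the ridge weights
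\[
\mathbf a^{(j)}(\y)=(\varrho_j\mathbf I+\mathbf K_j)^{-1}\big[\langle\uu_i,\uu^{(j)}(\y)\rangle\big]_{i\le q_j}.
\]
The \emph{design} for $(S,\Delta)$ is the list $\z_1,\dots,\z_N\in S$ of the endpoints of all chosen links, each occurrence listed separately. The first endpoint of a link inherits its weight, and the second inherits the negative of that weight. This defines $\mathbf a(\y)\in\mathbb R^N$. Given measurements $\bar r_i$ of the reward at $\z_i$, the estimate is
\begin{equation}
\hat g(\y)=\sum_{i=1}^Na_i(\y)\,\bar r_i,\qquad \y\in S.
\label{eq:estimate}
\end{equation}

\subsection{Movement-Aware Scans}
\label{subsec:scan}

\emph{Level} $n$ has accuracy $\Delta_n=2^{-n}$ and a set $S_n\subseteq\mathcal G$. By Lemma~\ref{lem:design}, its design has at most $N_n=\kappa_0\min\{M^3,4^n\}$ points, where $\kappa_0=\tilde O(1)$. Let $\bar M$ and $\bar E$ be $M$ and $E$ rounded up to powers of two, and set
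\begin{equation}
H_n=\tau\kappa\min\big\{\bar M^34^n,\ \max\{16^n,\bar E\,8^n\}\big\},\qquad W_n=\Delta_nH_n.
\label{eq:H}
\end{equation}
Here $\kappa$ is the least positive integer for which
\begin{equation}
H_n\ge N_n\max\big\{2\tau\lceil\sigma_\epsilon^24^n\rceil,\ 2^nE\big\},\qquad 0\le n\le J.
\label{eq:room}
\end{equation}
We have $\kappa=\tilde O(1)$, because $N_n4^n=\kappa_0\min\{M^34^n,16^n\}$, $N_n2^nE\le\kappa_0\min\{M^{3/2}E4^n,E8^n\}$, and $E=O(M)$. Also $H_{n+1}/H_n\in\{4,8,16\}$, and so $W_{n+1}\ge2W_n$.

Time is divided into \emph{frames} of $\tau$ slots, each with one target. During a frame the array moves to the target in equal steps, or stays put if it is already there. Only the last observation of the frame is used.

A \emph{scan} of level $n$ takes place in an interval of $H_n$ slots, called its \emph{cell}, and owns at least half of the frames of that cell. Let $\z_1,\dots,\z_N$ be the design for $(S_n,\Delta_n)$. The owned frames are split, in time order, into $N$ \emph{visits} of at least $\lceil\sigma_\epsilon^24^n\rceil$ frames each, as~\eqref{eq:room} permits. An independent uniform permutation $\varpi$ makes $\z_i$ the target throughout visit $\varpi(i)$, and $\bar r_i$ is the mean of the observations used in that visit. At the end of its cell the scan returns~\eqref{eq:estimate}.

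\subsection{Scheduling, Elimination, and Restarts}

An \emph{epoch} starts with $S_0=\mathcal G$ and runs \emph{blocks} $b=0,1,\dots$ of length $H_b$. Block $b$ is itself a selected cell of level $b$. For each $n<b$, we cut the block into cells of length $H_n$ and group them into \emph{runs} of $2^{b-n+1}$ consecutive cells. This is possible because $H_b/H_n$ is a power of two and is at least $4^{b-n}$. One cell is selected from each run, uniformly and independently. Every selected cell hosts a scan, and each frame is owned by the shortest selected cell containing it. Lemma~\ref{lem:travel} checks that every scan keeps half of its frames.

The level-$b$ scan of block $b$ produces the \emph{reference} $\hat g_b$ and the next set
\begin{equation}
S_{b+1}=\Big\{\y\in S_b:\hat g_b(\y)\ge\max_{S_b}\hat g_b-26\Delta_b\Big\}.
\label{eq:elim}
\end{equation}
A scan of level $n<b$ raises an \emph{alarm}, which ends the epoch, if its estimate satisfies
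\begin{equation}
\max_{S_n}|\hat g-\hat g_n|>9\Delta_n.
\label{eq:alarm}
\end{equation}

\begin{algorithm}[t]
\caption{ChainMove (halted after slot $T$)}
\label{alg:main}
\begin{algorithmic}[1]
\Require $M$, $T$, $\delta$, $c_{\mathrm e}$, and the constants of Section~\ref{subsec:problem}
\State If $T<H_0$, remain at $\y_0$ throughout
\State Start an epoch with $S_0\gets\mathcal G$ \label{line:epoch}
\For{$b=0,1,\dots$}
 \State Draw the selected cells of block $b$ and a permutation for each
 \For{each frame of the block}
  \State Go to the target set by the owner of the frame and record the last observation
  \State If a scan of level $n<b$ ends here and satisfies~\eqref{eq:alarm}, return to line~\ref{line:epoch}
 \EndFor
 \State Store $\hat g_b$ and form $S_{b+1}$ by~\eqref{eq:elim}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

Every step of Algorithm~\ref{alg:main} is a finite computation with the inner products~\eqref{eq:inner}. The proof uses only that no single exchange of a link increases the determinant, so local search suffices for the design. The policy still enumerates subsets of $\mathcal G$, and we do not claim a running time polynomial in $M$. The guarantee~\eqref{eq:old} likewise assumes exact maximization over the joint grid~\cite[Assumption~3]{array}.

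\section{Regret Analysis}
\label{sec:analysis}

We bound in turn the size of the design, the error of a scan under drift, and the cost of the schedule, and then combine the three.

\subsection{Preliminaries}
\label{subsec:prelim}

The assumptions on the reward and the noise are those of~\cite{array}. As in~\cite[Sec.~IV-A]{single}, the reward sequence does not react to the policy.

\begin{assumption}[Reward]
\label{as:reward}
The functions $g_1,\dots,g_T:\mathcal Y\to[0,1]$ are fixed in advance and have norm at most $B$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ of~\eqref{eq:kernel}.
\end{assumption}

\begin{assumption}[Noise]
\label{as:noise}
Given the past and the randomization of the policy, $\epsilon_t$ is $\sigma_\epsilon$-sub-Gaussian, where $\sigma_\epsilon>0$.
\end{assumption}

We set $g_t=g_T$ for $t>T$, and write $\osc(I)=\max_{t,t'\in I}\|g_t-g_{t'}\|_\infty$ for an interval $I$. Since $\nu\le2\sigma_f^2/M^2$, comparing~\eqref{eq:kernel} with~\eqref{eq:inner} shows that $4\sigma_f^2\langle\phi(\cdot),\phi(\cdot)\rangle-k$ is positive semidefinite. Hence, whenever $\|g\|_{\mathcal H_k}\le B$, any points $\z_i$ and real numbers $c_i$ satisfy
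\begin{equation}
\Big|\sum_ic_ig(\z_i)\Big|\le B\Big\|\sum_ic_ik(\cdot,\z_i)\Big\|_{\mathcal H_k}\le B_0\Big\|\sum_ic_i\phi(\z_i)\Big\|.
\label{eq:dual}
\end{equation}
Write $|\bm\omega|=|\omega_1|+|\omega_2|$. The Gaussian tails of $\mu$ give a constant $C_\mu$ such that
\begin{equation}
\Big(\int|\bm\omega|^{2r}d\mu\Big)^{1/2}\le(C_\mu\sqrt r)^r,\qquad r=1,2,\dots
\label{eq:moments}
\end{equation}
In particular $\|\phi(\y)-\phi(\y')\|\le C_\mu\|\y-\y'\|_\infty$. Rounding down to the grid and using~\eqref{eq:dual} yields
\begin{equation}
\max_{\mathcal Y}g_t-\max_{\mathcal G}g_t\le B_0C_\mu/T.
\label{eq:grid}
\end{equation}

\subsection{Size and Accuracy of the Design}

The logarithm of the number of links at depth $j$ is $\tilde O(2^j)$. The next lemma shows that their effective dimension falls like $2^{-j}$. The two effects cancel, which is why the size of the design can be bounded without a power of $M$.

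\begin{lemma}[Dimension of the increments]
\label{lem:width}
There is a constant $C_1$ such that, for all $\eta,\zeta\in(0,1]$, some subspace of $\mathbb H$ of dimension at most
\[
p(\eta,\zeta)=\big\lfloor C_1\min\{M^2,\eta\zeta^{-2}\}\log^4(2/\zeta)\big\rfloor
\]
is within distance $\zeta$ of every $\uu=\phi(\y)-\phi(\y')$ with $\y,\y'\in\mathcal Y$ and $\|\y-\y'\|_\infty\le\eta$.
\end{lemma}
\begin{IEEEproof}
Let $P_\omega$ project orthogonally, in the variable $\bm\omega$, onto the polynomials of degree less than $r$. These span at most $r^2$ complex dimensions. Taylor's theorem for $e^{\mathrm ia}$ and~\eqref{eq:moments} give
\[
\|(I-P_\omega)\uu\|\le\frac{2(C_\mu\sqrt r)^r}{r!}\le2\Big(\frac{eC_\mu}{\sqrt r}\Big)^r\le\frac\zeta2
\]
for some $r=O(\log(2/\zeta))$. Suppose that an orthogonal projection $P_s$ in the variables $(s,s')$ satisfies $\|(I-P_s)\uu\|\le\zeta/2$ for all such $\uu$. Then $\|(I-P_\omega P_s)\uu\|\le\zeta$, and the range of $P_\omega P_s$ has real dimension at most $2r^2\operatorname{rank}P_s$. Projecting onto the functions that are constant on the $M^2$ squares of side $1/M$ makes no error, which gives the first term of the minimum.

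For the second term, let $\Pi_j$ project $L^2(0,1]$ onto the Haar functions with supports of length $2^{-j}$, the constant function being included when $j=0$. Suppose that $f$ is bounded by $\alpha$ and has total variation at most $\beta$, where $\beta\ge\alpha$. Then
\begin{equation}
\|\Pi_jf\|^2\le2^{-j}\alpha\beta.
\label{eq:haar}
\end{equation}
For $j=0$ this follows from $\|f\|^2\le\alpha^2$. For $j\ge1$, each Haar coefficient is bounded in modulus both by $2^{-j/2}\alpha$ and by $2^{-j/2}$ times the variation of $f$ on its support. Multiplying the two bounds and summing gives~\eqref{eq:haar}.

Fix $\bm\omega$ and put $f_a=e^{\mathrm i\omega_aY}$ and $f'_a=e^{\mathrm i\omega_aY'}$ for $a=1,2$. Then
\[
\uu(\bm\omega,\cdot,\cdot)=(f_1-f_1')\otimes f_2+f_1'\otimes(f_2-f_2').
\]
Because $Y$ and $Y'$ are monotone, each has total variation at most one. So~\eqref{eq:haar} applies to each exponential with $(\alpha,\beta)=(1,1+|\bm\omega|)$, and to each difference with $(\alpha,\beta)=(\eta|\bm\omega|,2|\bm\omega|)$. Integrating over $\bm\omega$ gives $\|(\Pi_j\otimes\Pi_{j'})\uu\|^2=O(\eta2^{-j-j'})$.

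Take $P_s=\sum_{j+j'<h}\Pi_j\otimes\Pi_{j'}$, of rank at most $4h2^h$. Since $\sum_{j+j'\ge h}2^{-j-j'}=(h+2)2^{1-h}$, there is a constant $C_2$ with
\[
\|(I-P_s)\uu\|^2\le C_2\,\eta\,(h+2)2^{-h}.
\]
Let $h\ge0$ be the least integer for which the right side is at most $\zeta^2/4$. Then $h=O(\log(2/\zeta))$. If $h=0$ the rank is zero. Otherwise minimality gives $2^h<8C_2\eta(h+1)\zeta^{-2}$, and the rank is $O(\eta\zeta^{-2}\log^2(2/\zeta))$.
\end{IEEEproof}

\begin{lemma}[Multiscale design]
\label{lem:design}
For every nonempty $S\subseteq\mathcal G$ and every $\Delta\in[2^{-J},1]$, the design for $(S,\Delta)$ has the following properties.
\begin{enumerate}
\item[(i)] $N\le\kappa_0\min\{M^3,\Delta^{-2}\}$, where $\kappa_0=\tilde O(1)$ does not depend on $S$ or $\Delta$.
\item[(ii)] If $\|g\|_{\mathcal H_k}\le B$, then $|g(\y)-\sum_ia_i(\y)g(\z_i)|\le\Delta$ for all $\y\in S$.
\item[(iii)] If $\bm\xi\in\mathbb R^N$ is $s$-sub-Gaussian, then $\max_{\y\in S}|\langle\mathbf a(\y),\bm\xi\rangle|\le s$ with probability at least $1-\delta'$.
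\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\log G_j\le\min\{M,2^j\}\log(M+2^j)$. Therefore $q_0=\tilde O(1)$ and, for $j\ge1$,
\[
q_j=\tilde O\big(\min\{M^2,2^{-j}\Delta^{-2}\}\cdot\min\{M,2^j\}\big)=\tilde O\big(\min\{M^3,\Delta^{-2}\}\big).
\]
As $N\le2\sum_jq_j$, this proves~(i).

Fix a depth with $p_j\ge1$, drop the index $j$, and work in the finite-dimensional span of its link vectors. All of them are within $\zeta$ of one subspace of dimension at most $p$, by Lemma~\ref{lem:width} or trivially at depth $0$. Put $\Lambda=\varrho I+\sum_{i\le q}\uu_i\uu_i^{\mathsf T}$. The design maximizes $\det\Lambda$, which equals $\det(\varrho\mathbf I+\mathbf K)$ up to a fixed power of $\varrho$.

Let $\uu=\uu_{q+1}$ be any link vector of this depth. Put $\Lambda'=\Lambda+\uu\uu^{\mathsf T}$ and $l_i=\uu_i^{\mathsf T}\Lambda'^{-1}\uu_i$. Removing $\uu_i$ multiplies $\det\Lambda'$ by $1-l_i$, so optimality forces $l_{q+1}=\min_il_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda'-\varrho I$. Those beyond the first $p$ sum to at most $(q+1)\zeta^2$, and hence
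\[
l_{q+1}\le\frac1{q+1}\sum_il_i=\frac1{q+1}\sum_a\frac{\lambda_a}{\varrho+\lambda_a}\le\frac p{q+1}+\frac{\zeta^2}\varrho\le\frac{2p}q\le\frac12.
\]
It follows that $\uu^{\mathsf T}\Lambda^{-1}\uu=l_{q+1}/(1-l_{q+1})\le4p/q$. The ridge weights of $\uu$ are $a_i=\uu_i^{\mathsf T}\Lambda^{-1}\uu$, so that $\uu-\sum_{i\le q}a_i\uu_i=\varrho\Lambda^{-1}\uu$. Consequently
\begin{equation}
\sum_{i\le q}a_i^2\le\uu^{\mathsf T}\Lambda^{-1}\uu\le\frac{4p}q,\qquad
\Big\|\uu-\sum_{i\le q}a_i\uu_i\Big\|^2\le\varrho\,\uu^{\mathsf T}\Lambda^{-1}\uu\le4\zeta^2.
\label{eq:ridge}
\end{equation}

At a skipped depth every link vector has norm at most $\zeta$. Summing the residuals along~\eqref{eq:chain} gives $\|\phi(\y)-\sum_ia_i(\y)\phi(\z_i)\|\le2\zeta(J+1)$, and~\eqref{eq:dual} proves~(ii).

The part of $\mathbf a(\y)$ belonging to depth $j$ takes at most $G_j$ values as $\y$ varies. By~\eqref{eq:ridge}, each has squared norm at most $8p_j/q_j$. Its inner product with $\bm\xi$ exceeds $s/(J+1)$ in modulus with probability at most
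\[
2\exp\Big(-\frac{q_j}{16p_j(J+1)^2}\Big)\le\frac{\delta'}{(J+1)G_j}.
\]
A union bound and a sum over the depths prove~(iii).
\end{IEEEproof}

\begin{lemma}[Accuracy under drift]
\label{lem:scan}
Condition on the past before a block and on its selected cells. For a scan of level $n$ in a cell $I$, the probability is at most $\delta'$ that the scan is completed and violates
\begin{equation}
\max_{t\in I}\,\max_{S_n}|\hat g-g_t|\le2\Delta_n+2\osc(I).
\label{eq:accurate}
\end{equation}
\end{lemma}
\begin{IEEEproof}
If the block is interrupted, continue the scan fictitiously with zero noise. This preserves Assumption~\ref{as:noise} and does not alter a completed scan. Let $\bar g_w$ be the average of $g_t$ over the slots used in visit $w$, and let $\bar g=N^{-1}\sum_w\bar g_w$. These functions are fixed by the conditioning. By convexity, $\|\bar g\|_{\mathcal H_k}\le B$ and $\|\bar g-g_t\|_\infty\le\osc(I)$ for $t\in I$. We claim that the vector with entries $\xi_i=\bar r_i-\bar g(\z_i)$ is $(\Delta_n+\osc(I))$-sub-Gaussian.

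Fix $\mathbf c\in\mathbb R^N$ and relabel so that $|c_1|\ge\dots\ge|c_N|$. The variable $F=\sum_ic_i\bar g_{\varpi(i)}(\z_i)$ has mean $\sum_ic_i\bar g(\z_i)$. Reveal $\varpi(1),\varpi(2),\dots$ in order. For two possible values of $\varpi(i)$, exchanging them is a bijection between the corresponding completions of the permutation. It changes the $i$th term of $F$ and one later term, hence changes $F$ by at most $2|c_i|\osc(I)$. The $i$th martingale increment therefore lies, conditionally, in an interval of that length. Hoeffding's lemma gives $\Ex e^{F-\Ex F}\le e^{\osc(I)^2\|\mathbf c\|^2/2}$.

The remainder of $\langle\mathbf c,\bm\xi\rangle$ is a weighted sum of noise terms. Every visit averages at least $\sigma_\epsilon^2\Delta_n^{-2}$ observations, so given $\varpi$ the exponential of this sum has mean at most $e^{\Delta_n^2\|\mathbf c\|^2/2}$. This proves the claim. Parts (ii) and (iii) of Lemma~\ref{lem:design} now give $\max_{S_n}|\hat g-\bar g|\le2\Delta_n+\osc(I)$ with probability at least $1-\delta'$, and~\eqref{eq:accurate} follows.
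\end{IEEEproof}

\subsection{Cost of the Schedule}

Let $n(t)$ be the level of the scan that owns slot $t$.

\begin{lemma}[Exploration and travel]
\label{lem:travel}
In block $b$, every selected cell owns at least half of its frames. Moreover, $\sum_t\Delta_{n(t)}\le(b+1)W_b$ over the block, and its relocations cost at most $2(b+1)W_b$ in total.
\end{lemma}
\begin{IEEEproof}
Take a cell of level $n\le b$ and a level $n'<n$. The cell is either a union of runs of level $n'$ or contained in one such run. The selected cells of level $n'$ thus cover a fraction of it that is at most $\max\{2^{n'-b-1},4^{n'-n}\}\le2^{n'-n-1}$. These fractions sum to less than $1/2$.

The selected cells of level $n$ cover at most $2^{n-b}H_b$ slots, and $\Delta_n2^{n-b}H_b=W_b$. This gives the second claim.

A relocation occurs only in a frame that opens a visit or directly follows the end of a selected cell. Indeed, any other frame has the same owner and the same visit as the preceding frame. We may therefore charge at most $N_n+1$ relocations to each scan of level $n$. By~\eqref{eq:room} they cost at most $2N_nE\le2\Delta_nH_n$. There are at most $2^{n-b}H_b/H_n$ such scans, so each level costs at most $2W_b$.
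\end{IEEEproof}

\subsection{Main Result}

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{as:reward} and~\ref{as:noise} hold, let $\delta\in(0,1)$, and put $V=\max\{1,V_T\}$. Algorithm~\ref{alg:main} satisfies~\eqref{eq:reach} and uses neither $V_T$ nor $L$. With probability at least $1-\delta$ it attains both
\begin{align}
\mathcal R_T&=\tilde O\Big(\min\big\{MV^{1/3}T^{2/3},\ V^{1/5}T^{4/5}+(EV)^{1/4}T^{3/4}\big\}\Big),\label{eq:mainV}\\
\mathcal R_T&=\tilde O\Big(\min\big\{M^{3/2}\sqrt{LT},\ L^{1/4}T^{3/4}+(EL)^{1/3}T^{2/3}\big\}\Big),\label{eq:mainL}
\end{align}
where $E=\tau+c_{\mathrm e}\ell M=O(M)$. With $\delta=1/T$, both bounds also hold for $\Ex[\mathcal R_T]$.
\end{theorem}
\begin{IEEEproof}
Define
\[
\Gamma_n=\min\{1+V_T/\Delta_n,\ L\},\qquad \Psi=\max_{0\le n\le J}\min\{\Delta_nT,\ W_n\Gamma_n\}.
\]
A family of disjoint subintervals of $[1,T]$, each with oscillation above $\Delta_n$, has at most $\Gamma_n-1$ members. We first prove $\mathcal R_T=\tilde O(\Psi)$. If $T<H_0$, the array does not move and $\mathcal R_T\le T=\Psi$. Assume then that $T\ge H_0$, so that $\Psi\ge H_0\ge E$. A block $b\ge1$ starts only if $4^{b-1}\le H_{b-1}<T$, so all levels are at most $J$.

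\emph{Step 1: the good event.} In block $b$, call a level $n<b$ \emph{stale} at slot $t$ if $\max_{S_n}|g_t-\hat g_n|>13\Delta_n$. Call a cell $I$ of level $n$ \emph{calm} if $\osc(I)\le\Delta_n$. Call it \emph{revealing} if it is calm and level $n$ is stale at one of its slots.

Since the rewards are fixed in advance, the revealing cells are determined before the schedule of the block is drawn. Suppose there are at least $K_n=\lceil2^{b-n+1}\log(1/\delta')\rceil$ of them at level $n$, and that run $a$ contains $k_a$ of the first $K_n$. The probability that none of these is selected is
\[
\prod_a\big(1-k_a2^{n-b-1}\big)\le\exp(-K_n2^{n-b-1})\le\delta'.
\]
There are at most $T$ blocks. Each has at most $T$ levels $n<b$ and at most $T$ scans ending by slot $T$. By Lemma~\ref{lem:scan} and a union bound, with probability at least $1-\delta$ no such miss occurs and every completed scan satisfies~\eqref{eq:accurate}. We work on this event.

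A completed scan in a calm cell has error at most $4\Delta_n$. This has two consequences. First, a completed scan in a revealing cell raises an alarm, so the executed part of a block meets at most $K_n$ revealing cells of level $n$. Second, an epoch ended by an alarm of level $n$ has oscillation above $\Delta_n$. Otherwise both the reference scan and the alarming scan would lie in calm cells, and their estimates would differ by at most $4\Delta_n+\Delta_n+4\Delta_n$, contrary to~\eqref{eq:alarm}.

\emph{Step 2: the loss of a target.} Let $\y_t^\star$ maximize $g_t$ over $\mathcal G$, and let $n\le b$. We claim that if no level below $n$ is stale at $t$, then $\y_t^\star\in S_n$ and $g_t(\y_t^\star)-g_t(\y)\le104\Delta_n$ for all $\y\in S_n$. This is clear for $n=0$. For the inductive step, $\hat g_{n-1}$ is within $13\Delta_{n-1}$ of $g_t$ on $S_{n-1}$. Hence~\eqref{eq:elim} retains $\y_t^\star$, and every retained point loses at most $(26+2\cdot13)\Delta_{n-1}=104\Delta_n$.

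The sets are nested, and the target $\mathbf Z_t$ lies in $S_{n(t)}$. Applying the claim at the smaller of $n(t)$ and the lowest stale level gives
\begin{equation}
g_t(\y_t^\star)-g_t(\mathbf Z_t)\le104\Big(\Delta_{n(t)}+\sum_{n<b}\Delta_n\mathbf 1\{n\text{ is stale at }t\}\Big).
\label{eq:slot}
\end{equation}
Now $\mathrm{OPT}_T\le\sum_t\max_{\mathcal Y}g_t$. By~\eqref{eq:grid}, the regret is therefore at most the sum of~\eqref{eq:slot} over $t$, plus the cost of the relocations, plus $O(1)$.

\emph{Step 3: summation.} In block $b$, Lemma~\ref{lem:travel} bounds the terms $\Delta_{n(t)}$ and the relocations by $\tilde O(W_b)$. A cell of level $n$ contributes at most $W_n$ to the stale sum in~\eqref{eq:slot}. A contributing cell is of one of three kinds.
\begin{itemize}
\item It is revealing. In one block these contribute at most $K_nW_n=\tilde O(W_b)$, since $2^{b-n}W_n\le W_b$.
\item It is cut short by an alarm or by the horizon. A block has at most one such cell per level, contributing at most $W_n\le W_b$.
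\item It elapses fully and is not calm. Over the entire horizon such cells of level $n$ are disjoint, so they contribute at most $W_n\min\{T/H_n,\Gamma_n\}\le\Psi$.
\end{itemize}
Thus $\mathcal R_T=\tilde O\big(\Psi+\sum_{\text{blocks}}W_b\big)$.

An epoch whose last block is $b$ adds at most $2W_b$ to the last sum. If $b\ge1$, the epoch contains a complete block $b-1$ and so lasts at least $H_b/16$ slots. Unless it is the final epoch, it also has oscillation above $\Delta_b$ by Step~1. There are therefore at most $\min\{16T/H_b,\Gamma_b\}$ such epochs. The same count holds for $b=0$, because block $0$ raises no alarm and $T\ge H_0$. It follows that $\sum_{\text{blocks}}W_b\le32(J+1)\Psi$, and so $\mathcal R_T=\tilde O(\Psi)$.

\emph{Step 4: evaluation.} By~\eqref{eq:H},
\[
W_n=\tilde O\big(\min\{M^3\Delta_n^{-1},\ \Delta_n^{-3}+E\Delta_n^{-2}\}\big).
\]
For positive $A$, $a$, and $\Delta$, we have $\min\{\Delta T,A\Delta^{-a}\}\le A^{1/(a+1)}T^{a/(a+1)}$. Using $\Gamma_n\le2V/\Delta_n$ with $(A,a)=(M^3V,2)$, $(V,4)$, and $(EV,3)$ gives~\eqref{eq:mainV}. Using $\Gamma_n\le L$ with $(A,a)=(M^3L,1)$, $(L,3)$, and $(EL,2)$ gives~\eqref{eq:mainL}. Finally, $\mathcal R_T\le(1+E)T$ always, so for $\delta=1/T$ the failure event adds at most $1+E\le2\Psi$ to the expectation.
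\end{IEEEproof}

\begin{remark}[Comparison with CoMoveUCB]
For $V_T\ge1$, the first bound in~\eqref{eq:mainV} is smaller than~\eqref{eq:old} by the factor $M^{1/4}(T/V_T)^{5/24}$, up to logarithms. The second reduces to $\tilde O(V^{1/5}T^{4/5})$ whenever $M\le(T/V)^{1/5}$, which includes the whole range $M<(T/V)^{1/10}$ in which~\eqref{eq:old} is nontrivial. For $V_T<1$, the window prescribed in~\cite{array} fits in the horizon only if $V_T=\Omega(M^2/T)$. The expression in~\eqref{eq:old} is then $\Omega(M^{3/2}T^{3/4})$, against $\tilde O(MT^{2/3})$ here. The bound~\eqref{eq:mainL} suits the event-driven channels of~\cite{array}, where $L-1$ is at most the number of events.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

In this section the noise is independent $\mathcal N(0,\sigma_\epsilon^2)$. Let $\mathcal R^\star$ be the infimum over policies of the largest $\Ex[\mathcal R_T]$ over sequences that satisfy Assumption~\ref{as:reward} and $V_T\le V$. The policy may know $V$.

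\subsection{Construction of the Rewards}
\label{subsec:construction}

The function $\psi_0(y)=\sin(y-2)/(y-2)$ is smooth and strictly increasing on $[0,1]$. Rescale it affinely to an increasing bijection $\psi$ of $[0,1]$, and put $s_m=\psi(y_m)$. Then $(s_1,\dots,s_M)$ again ranges over all of $\mathcal Y$.

The functions $\psi_0$, $\psi_0^2$, and $\psi_0\otimes\psi_0$ have bounded, compactly supported Fourier transforms. They therefore lie in the RKHS of any nondegenerate Gaussian kernel of the matching dimension. Since $k_{\mathrm u}$ has a Gaussian and a constant summand, its RKHS contains $1$, $\psi$, and $\psi^2$. Similarly, the RKHS of $k_{\mathrm p}$ contains $\psi_0\otimes\psi_0$. The rule for sums of kernels~\cite{aronszajn} gives
\begin{equation}
\Big\|\sum_mf_m(y_m)+\sum_{i<j}f_{ij}(y_i,y_j)\Big\|_{\mathcal H_k}^2\le\frac1\nu\Big(\sum_m\|f_m\|_{k_{\mathrm u}}^2+\sum_{i<j}\|f_{ij}\|_{k_{\mathrm p}}^2\Big),
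\label{eq:norm}
\end{equation}
with $1/\nu=O(M^2)$. Our pairwise terms will be products of differences of the $s_m$. The additive constant in $\psi$ cancels in a difference, so these terms are combinations of the products $\psi_0(y_i)\psi_0(y_j)$.

As in~\cite{besbes}, we divide time into $\lfloor T/H\rfloor$ \emph{periods} of $H$ slots, where $\tau\le H\le T$. The reward of each period is drawn independently from a prior, and the last reward is kept in any remaining slots. If any two rewards of the prior differ by at most $\Delta$ uniformly, then $V_T\le\Delta T/H$.

Let $R_H$ be the infimum of $\Ex\sum_{t\le H}(\max g-g(\y_t))$ under the prior, over policies that move freely. The oracle can relocate to the maximizer at the start of each period, and earlier periods tell the policy nothing about the current one. Hence
\begin{equation}
R_H\ge2E\ \text{ and }\ \frac{\Delta T}H\le V\quad\Longrightarrow\quad\mathcal R^\star\ge\Big\lfloor\frac TH\Big\rfloor(R_H-E)\ge\frac{TR_H}{4H}.
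\label{eq:periods}
\end{equation}

\subsection{A Stationary Instance of Complexity $M^3$}

The instance uses one part of the array to select among $K$ alternatives, and another part to realize a $K$-dimensional cube for each alternative. The best alternative is hard to recognize because its coefficients have the same low-order moments as the others. The next lemma is a variant, with explicit priors, of the one-coordinate estimate in~\cite{meisami}, which builds on~\cite{cailow}.

\begin{lemma}[Indistinguishable priors]
\label{lem:moment}
Let $q\ge2$ and let $U$ be uniform on $\{0,\dots,2q-1\}$. Let $\mathsf Q_0$ and $\mathsf Q_1$ be the laws of $\sin(\pi U/q)$ and $\sin(\pi(U+\frac12)/q)$. Then
\[
\gamma:=\Ex_{\mathsf Q_1}\theta^+-\Ex_{\mathsf Q_0}\theta^+\in\big[\pi/(8q^2),\,1\big].
\]
Suppose that a bounded number of values $o_t=b_t\theta+\xi_t$ is observed, with independent standard normal $\xi_t$. Each $b_t$ may depend on earlier observations and on independent randomness, subject to $\sum_tb_t^2\le1$. Then the laws of the record under $\theta\sim\mathsf Q_0$ and $\theta\sim\mathsf Q_1$ are within $2^{1-q}$ in total variation.
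\end{lemma}
\begin{IEEEproof}
Summing the positive sines gives $\gamma=\frac1{2q}\big(\csc\frac\pi{2q}-\cot\frac\pi{2q}\big)=\frac1{2q}\tan\frac\pi{4q}$. An average over $2q$ equally spaced angles integrates every trigonometric polynomial of degree below $2q$ exactly. The two laws therefore share their moments of order below $2q$.

Append one observation so that $\sum_tb_t^2=1$, which cannot decrease the distance. The likelihood ratio of $\theta$ against $0$ is then $Z_\theta=\exp(\theta\sum_tb_to_t-\theta^2/2)$. Writing $\Ex_0$ for expectation under $\theta=0$, we have $\Ex_0Z_\theta=1$ for every real $\theta$, and hence $\Ex_0Z_\theta Z_{\theta'}=e^{\theta\theta'}$. By the Cauchy--Schwarz inequality,
\[
4\,\mathrm{TV}^2\le\Ex_0\Big(\int Z_\theta\,d(\mathsf Q_1-\mathsf Q_0)\Big)^2=\sum_{a\ge2q}\frac{(\Ex_{\mathsf Q_1}\theta^a-\Ex_{\mathsf Q_0}\theta^a)^2}{a!}\le\frac8{(2q)!}\le2^{4-2q}.
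\]
\end{IEEEproof}

\begin{lemma}[Stationary lower bound]
\label{lem:cubic}
Let $K=\lfloor(M-2)/3\rfloor$, $H\ge M^{10}$, and $\Delta=c_1K^{3/2}H^{-1/2}$, where $c_1\in(0,1]$ is a sufficiently small constant. For all sufficiently large $M$, there is a prior on rewards satisfying Assumption~\ref{as:reward}, any two of which differ by at most $\Delta$, for which $R_H=\Omega(\Delta H/\log^2M)$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the prior.} For $1\le i,j\le K$ define the gaps
\[
u_i=s_{2i}-s_{2i-1},\qquad v_j=s_{2K+2+j}-s_{2K+1+j}.
\]
For $0\le i\le K$ put $e_i=s_{2i+1}-i/(2K)$, and let $\chi=K^2\sum_ie_i^2$. For $\bm\theta\in[-1,1]^{K\times K}$ set
\[
g_{\bm\theta}=\Delta\Big(2K^2(K+1)-\chi+\sum_{i,j}\theta_{ij}u_iv_j\Big).
\]
The penalty $\chi$ pins the odd antennas $1,3,\dots,2K+1$, and these confine the even antennas between them.

The gaps are nonnegative and sum to at most one, so $\sum_{i,j}u_iv_j\le1/4$. Any two rewards thus differ by at most $\Delta$, and $0\le g_{\bm\theta}\le O(\Delta M^3)$. The reward consists of $K+1$ unary terms $\Delta K^2(2-e_i^2)$, each of norm $O(\Delta K^2)$, and $O(K^2)$ pairwise terms, each of norm $O(\Delta)$. By~\eqref{eq:norm}, $\|g_{\bm\theta}\|_{\mathcal H_k}=O(\Delta M^{7/2})$. Since $\Delta\le c_1M^{-7/2}$, Assumption~\ref{as:reward} holds for small $c_1$. We also require $c_1\le\sigma_\epsilon/12$.

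Take $q=\lceil\log_2(32K)\rceil$ in Lemma~\ref{lem:moment}. Draw a column $j^\star$ uniformly. Then draw the $\theta_{ij}$ independently, from $\mathsf Q_1$ in column $j^\star$ and from $\mathsf Q_0$ elsewhere.

\emph{Step 2: the loss in one slot.} The ordering of the antennas implies
\begin{equation}
u_i\le\frac1{2K}+e_i-e_{i-1},\qquad u_i^2\le\frac{4(1+\chi)}{K^2},\qquad\sum_jv_j\le\frac12-e_K,
\label{eq:walls}
\end{equation}
where the second inequality follows from the first and $|e_i-e_{i-1}|\le\sqrt{2\chi}/K$. Let
\[
A_j=\frac1K\sum_i\theta_{ij}^+,\qquad\alpha=\Ex_{\mathsf Q_0}\theta^+,\qquad\eta=\max_j\big|A_j-\alpha-\gamma\mathbf 1\{j=j^\star\}\big|.
\]
Hoeffding's maximal inequality gives $\Ex\eta\le\sqrt{\log(2K)/(2K)}=o(\gamma)$.

There is a configuration with $\chi=0$, $u_i=\mathbf 1\{\theta_{ij^\star}>0\}/(2K)$, and $v_{j^\star}=1/2$. Its bilinear term is $A_{j^\star}/4\ge(\alpha+\gamma-\eta)/4$. At an arbitrary configuration, \eqref{eq:walls} gives
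\[
\sum_{i,j}\theta_{ij}u_iv_j\le\sum_jv_j\Big(\frac{A_j}2+2\|\mathbf e\|_1\Big)\le\frac\alpha4+\frac\gamma2v_{j^\star}+\frac\eta2+\frac52\|\mathbf e\|_1.
\]
Moreover $\frac52\|\mathbf e\|_1\le4\sqrt{\chi/K}\le\chi/2+8/K$. Therefore
\begin{equation}
\frac{\max g_{\bm\theta}-g_{\bm\theta}(\y)}\Delta\ge\frac\gamma4-\eta-\frac8K-\frac\gamma2v_{j^\star}+\frac\chi2.
\label{eq:gap}
\end{equation}

Fix a policy, and write $\chi_t$, $u_{t,i}$, and $v_{t,j}$ for the values at $\y_t$. Let $t_*$ be the largest $t\in\{0,\dots,H\}$ with $\chi_1+\dots+\chi_t\le H$. If $t_*<H$, then $\sum_{t\le H}\chi_t>H\ge\gamma\sum_{t>t_*}v_{t,j^\star}$. In either case, summing~\eqref{eq:gap} shows that the expected loss of the policy is at least
\begin{equation}
\Delta H\Big(\frac\gamma4-o(\gamma)\Big)-\frac{\Delta\gamma}2\,\Ex\sum_{t\le t_*}v_{t,j^\star}.
\label{eq:sumgap}
\end{equation}

\emph{Step 3: the policy rarely finds $j^\star$.} Put $X_j=\sum_{t\le t_*}(1+\chi_t)v_{t,j}$ and $\mathcal E_j=\{X_j>32H/K\}$. Since $\sum_jX_j\le2H$, at most $K/16$ of these events occur together. Let $\mathbb P_j$ be the law given $j^\star=j$, and let $\mathbb P_0$ be the law when every entry is drawn from $\mathsf Q_0$. Then $K^{-1}\sum_j\mathbb P_0(\mathcal E_j)\le1/16$.

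Fix $j$. Stop the experiment as soon as a chosen configuration takes the running sum of $\chi_t$ above $H$, or that of $(1+\chi_t)v_{t,j}$ above $32H/K$. Record this configuration but do not observe its reward. The stopped record determines $\mathcal E_j$. By~\eqref{eq:walls}, for each $i$ its observed slots satisfy
\[
\sum_t\Big(\frac{\Delta u_{t,i}v_{t,j}}{\sigma_\epsilon}\Big)^2\le\frac{4\Delta^2}{\sigma_\epsilon^2K^2}\cdot\frac{32H}K=\frac{128c_1^2}{\sigma_\epsilon^2}\le1.
\]

Pass from $\mathbb P_0$ to $\mathbb P_j$ by changing the laws of $\theta_{1j},\dots,\theta_{Kj}$ one at a time. At each step, condition on all other entries, subtract the known part of each observation, and divide by $\sigma_\epsilon$. What remains is the experiment of Lemma~\ref{lem:moment}. Hence $\mathbb P_j(\mathcal E_j)\le\mathbb P_0(\mathcal E_j)+K2^{1-q}\le\mathbb P_0(\mathcal E_j)+1/16$. Averaging over $j$ gives
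\[
\Ex\sum_{t\le t_*}v_{t,j^\star}\le\frac{32H}K+\frac H8.
\]
For large $K$, \eqref{eq:sumgap} is therefore at least $\gamma\Delta H/8$, and $\gamma=\Omega(1/\log^2M)$.
\end{IEEEproof}

\subsection{Minimax Regret}

\begin{theorem}
\label{thm:lower}
There are constants $c,C>0$ such that the following hold for all $M\ge6$ and $V\ge1$.
\begin{enumerate}
\item[(a)] If $M\ge C$ and $T/V\ge M^{14}$, then $\mathcal R^\star\ge c\,MV^{1/3}T^{2/3}/\log^2M$.
\item[(b)] If $T/V\ge CE^2$, then $\mathcal R^\star\ge c\min\{M^{2/3}V^{1/3}T^{2/3},\ V^{1/5}T^{4/5}\}$.
\item[(c)] If $c_{\mathrm e}>0$ and $T\ge CM$, then $\mathcal R^\star\ge c\min\{T,\sqrt{MVT}\}$.
\end{enumerate}
Parts (a) and (b) allow $c_{\mathrm e}=0$. In part (c) the constants also depend on $c_{\mathrm e}$.
\end{theorem}
\begin{IEEEproof}
(a) Apply Lemma~\ref{lem:cubic} with $H=\lceil M(T/V)^{2/3}\rceil$, which lies in $[M^{10},T]$. Then $\Delta T/H\le M^{3/2}TH^{-3/2}\le V$ and $\Delta=\Theta(M(V/T)^{1/3})$. For large $M$ we have $H\ge\tau$ and $R_H\ge2E$, so~\eqref{eq:periods} gives the claim.

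(b) Let $2\le K\le M/3$. Form $2K+2$ consecutive groups of $h=\lfloor M/(2K+2)\rfloor$ antennas, and average the $s_m$ within each group. Now let $u_1,\dots,u_K$ be the successive differences of the first $K+1$ averages, and $v_1,\dots,v_K$ those of the last $K+1$. The functions $f_{ij}=4u_iv_j$ satisfy
\[
f_{ij}\ge0,\qquad\max f_{ij}=1,\qquad\sum_{i,j}f_{ij}\le1.
\]
Each is a sum of $4h^2$ pairwise terms of norm $O(h^{-2})$. By~\eqref{eq:norm}, $\|f_{ij}\|_{\mathcal H_k}=O(M/h)=O(K)$. The prior is $g=\Delta f_{ij}$ with $(i,j)$ uniform. Choose
\[
H=\big\lceil\min\{(MT/V)^{2/3},(T/V)^{4/5}\}\big\rceil,\qquad K=\big\lfloor\min\{M/3,H^{1/4}\}\big\rfloor,\qquad\Delta=\frac{c_1K}{\sqrt H}.
\]
Here $C^{2/3}E^{4/3}\le H\le T$, so $K\ge2$ and $H\ge\tau$ for large $C$. Since $K\Delta\le c_1$, Assumption~\ref{as:reward} holds for a small constant $c_1\le\min\{1,\sigma_\epsilon/2\}$. Also $\Delta T/H\le T\min\{MH^{-3/2},H^{-5/4}\}\le V$.

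Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of $H$ slots under $g=0$ and $g=\Delta f_{ij}$. Then
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})=\frac{\Delta^2}{2\sigma_\epsilon^2}\,\Ex_0\sum_tf_{ij}(\y_t)^2,
\]
whose average over $(i,j)$ is at most $\Delta^2H/(2\sigma_\epsilon^2K^2)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The average of $\Ex_{ij}\sum_tf_{ij}(\y_t)$ is thus at most $H/K^2+H/4\le H/2$. Hence
\[
R_H\ge\Delta H/2=\Omega\big(\min\{M\sqrt H,H^{3/4}\}\big),
\]
which exceeds $2E$ for large $C$, as $E=O(M)$. Now~\eqref{eq:periods} gives $\mathcal R^\star\ge\Delta T/8$, and $\Delta=\Omega(\min\{M^{2/3}(V/T)^{1/3},(V/T)^{1/5}\})$.

(c) Since $\mathcal R^\star$ is nondecreasing in $V$, assume $V\le T/M$. Use the prior of (b) with $K=2$, $H=\lceil\sqrt{MT/V}\rceil\ge M$, and $\Delta=c_1M/H$. Group the periods into batches of $R$, for a constant $R\ge\tau$ chosen below, and set $g_t=0$ after the last complete batch. Then $V_T\le\Delta T/H\le V$, and Assumption~\ref{as:reward} holds for small $c_1$.

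As $h\ge M/12$, there is a constant $C_3$ with $|f_{ij}(\y)-f_{ij}(\y')|\le C_3\|\y-\y'\|_1/M$. Suppose that the policy enters a period at $\y$ and travels a total $\ell_1$ distance $a$ in $\mathcal Y$ during it. Its net reward in that period is at most
\[
Hg(\y)+\frac{C_3\Delta H}M\,a-c_{\mathrm e}\ell a\le Hg(\y),
\]
provided $c_1\le c_{\mathrm e}\ell/C_3$. The new reward is independent of $\y$, so the expectation is at most $\Delta H/4$.

The oracle can relocate, at the start of each batch, to the maximizer of the reward that occurs most often in that batch. By the central limit theorem, this reward occurs $R/4+\Omega(\sqrt R)$ times in expectation. The expected regret per batch is therefore at least $c_1M\cdot\Omega(\sqrt R)-E$, which exceeds $M$ for a large constant $R$. If $T\ge4R^2M$, then $RH\le T$, and so $\mathcal R^\star\ge M\lfloor T/(RH)\rfloor=\Omega(\sqrt{MVT})$.
\end{IEEEproof}

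\begin{remark}[Where the bounds meet]
Let $M\ge6$ and let $T/V$ be large. Up to logarithmic factors, the two theorems determine the following.
\begin{itemize}
\item For $M\le(T/V)^{1/14}$, the minimax regret is $MV^{1/3}T^{2/3}$. Bounded values of $M$ are covered by part (b).
\item For $M=\Omega((T/V)^{1/5})$ and $E=O((T/V)^{1/5})$, it is $V^{1/5}T^{4/5}$. This includes $M=\Theta((T/V)^{1/5})$ for any fixed $c_{\mathrm e}$, and all larger arrays if $c_{\mathrm e}=O(1/M)$.
\item For fixed $c_{\mathrm e}>0$ and $T\ge CM$, the transition from sublinear to linear regret occurs where $MV$ is of order $T$.
\end{itemize}
For $(T/V)^{1/14}<M<(T/V)^{1/5}$ the bounds differ by at most $\tilde O(M^{1/3})$. The lower bounds concern the class of Assumption~\ref{as:reward}, and we do not claim that the hard rewards arise from a physical channel.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

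We improved the regret guarantee of~\cite{array} in its dependence on both $M$ and $T/V_T$, and removed the need to know the drift. Over long horizons the new rate is minimax optimal up to logarithms, including its linear dependence on the number of antennas. For larger arrays, the ordering of the antennas caps the statistical difficulty, and actuation energy decides whether learning is possible. The constants have not been optimized, and ChainMove has not been evaluated numerically. The exact rate at intermediate array sizes, the gap between $\sqrt{MVT}$ and $(MV)^{1/4}T^{3/4}$ when energy dominates, and an efficient implementation are left open.

\end{document}
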